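# Minisum Location among Disjoint Nonconvex Regions in the Plane: Global Convergence and Sharp Closest-Point Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A facility is to be placed in the plane so as to minimize a weighted sum of closest Euclidean distances to pairwise disjoint compact regions. Brimberg and Wesolowsky proved that their descent procedure converges to an optimum if the objective is convex and the limit avoids the boundaries of the regions. We give a different descent procedure that needs neither condition. It requires an enclosing square and a positive lower bound on the gaps, and it examines the regions only by finding closest points. If the boundaries consist of finitely many curves of finite length, it reaches error $\varepsilon$ after $O\big(\sqrt{\varepsilon^{-1}\log\varepsilon^{-1}}\big)$ closest-point evaluations. No algorithm has a better worst-case order, even with randomization and only five regions. The bounds count evaluations, not arithmetic operations.

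## Résumé

On cherche un point du plan qui minimise une somme pondérée de distances euclidiennes à des régions compactes deux à deux disjointes, convexes ou non. Connaissant un carré qui les contient et un minorant positif de leurs écarts, nous construisons une suite de descente qui converge vers un optimum global. Si les frontières sont formées d'un nombre fini de courbes rectifiables, une erreur $\varepsilon$ est atteinte après $O\big(\sqrt{\varepsilon^{-1}\log\varepsilon^{-1}}\big)$ calculs de points les plus proches. Cet ordre est optimal dans le pire des cas.

## 1 Introduction

This paper builds on the model of Brimberg and Wesolowsky (2001), in which each customer is an area served at its point nearest to the facility. Their procedure alternates between finding these points and taking a step of the method of Weiszfeld (1937). Their main result, Theorem 1, concerns disjoint areas. It gives convergence to an optimal location provided that (i) the objective is convex and (ii) the limit is not on the boundary of an area. They point out that the procedure can fail if either condition is dropped.

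For convex regions, condition (ii) can be avoided by subgradient steps (Mordukhovich and Nam (2011)) or by smoothing (Chi and Lange (2014), Nam et al. (2014)). In the plane, cutting methods even converge linearly (Nemirovski and Yudin (1983)). An et al. (2014) allow negative weights, but their regions are convex and their method is local.

For nonconvex problems, the standard tool is geometric branch and bound (Hansen et al. (1985), Drezner and Suzuki (2004)). The order of the bounds used in such methods is studied by Schöbel and Scholz (2010) and Dym (2020). In the plane, first-order bounds guarantee error $\varepsilon$ after $O(\varepsilon^{-2})$ cells, and second-order bounds after $O(\varepsilon^{-1})$ cells. We know of no better guarantee for nonconvex demand regions, and of no lower bound.

We construct a descent sequence that converges to a single global optimum without (i) or (ii). We also determine the worst-case number of closest-point evaluations needed for error $\varepsilon$. The results for disjoint compact regions are as follows. The constants in the upper bounds depend on the weights, the enclosing square, the gaps and the boundary size defined in Section 2. The lower bounds use at most five regions.

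| Regions | Evaluations |
|---|---|
| Bounded boundary size | $\Theta\big(\sqrt{\varepsilon^{-1}\log\varepsilon^{-1}}\big)$ |
| Bounded boundary size, some optimum off the boundaries | $\Theta(\varepsilon^{-1/2})$ |
| Arbitrary boundaries | $\Theta(\varepsilon^{-1})$ |

Thus the exponent given by second-order bounds is halved, and allowing boundary optima costs a factor of exact order $\sqrt{\log\varepsilon^{-1}}$. We claim no improvement in the rate for convex regions, and none in arithmetic running time.

Several devices are borrowed. Property 1 adapts the approximation of convex bodies by Dudley (1974) and Bronshtein and Ivanov (1975) to nonconvex sets. Property 4 uses a greedy selection of Vitali type. The limit point is found as the leftmost infinite branch of a tree, as in the usual proof of König's lemma. The lower bounds hide a small perturbation in one of many places, following Nemirovski and Yudin (1983), with the averaging argument of Yao (1977).

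## 2 The Model

Let $A_1,\dots,A_n\subset\Re^2$, $n\ge2$, be nonempty, compact and pairwise disjoint, with boundaries $B_i$ and weights $w_i>0$. Put $B=\bigcup_iB_i$. The problem is

$$\min_x\ W(x)=\sum_{i=1}^n w_id_i(x),\qquad d_i(x)=\min_{a\in A_i}\|x-a\|. \tag{1}$$

An *evaluation* takes an index $i$ and any $x\in\Re^2$, and returns a closest point $a_i(x)\in A_i$. Ties may be broken arbitrarily.

We scale the weights so that $\sum_i w_i=1$, which makes $W$ Lipschitz with constant 1. Using the known lower bound on the gaps, we choose the unit of length so that any two regions are at distance at least 1. Let $Q$ be a known closed square, of side $R\ge2$, that contains all points within distance 1 of the regions. Write $W^*$ for the optimal value and $X^*$ for the compact set of optimal points. This set lies in the convex hull of the regions, since projecting an outside point onto the hull shortens every distance.

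The *boundary size* is

$$L=\sum_iL_i,\qquad L_i=\sup_{0<t\le5R}\frac{\operatorname{area}\{z:\operatorname{dist}(z,B_i)\le t\}}{t}. \tag{2}$$

A curve of length $\lambda$ is covered by $O(1+\lambda/t)$ discs of radius $t$. Hence $L_i=O(\lambda+mR)$ if $B_i$ is covered by $m$ curves of total length $\lambda$. The algorithms do not need to know $L$. From here on, constants in $O(\cdot)$ are absolute.

We use Weiszfeld's majorization in the following form. If $\|y-b\|\ge\frac12$, then for all $x$,

$$\|x-b\|\le\frac{\|x-b\|^2+\|y-b\|^2}{2\|y-b\|}\le\|y-b\|+\Big\langle\frac{y-b}{\|y-b\|},x-y\Big\rangle+\|x-y\|^2. \tag{3}$$

Fix a tolerance $0<\eta\le1/64$ and put $h=\sqrt\eta$. Let $Y\subset Q$ be a finite grid such that every point of $Q$ is within $\eta$ of $Y$.

The first task is to replace each region by a finite sample. For region $i$, rule $Q$ into equal squares of side between $w_i/48$ and $w_i/24$. Mark points on the ruling lines so that every point of these lines in $Q$ is within $h/3$ of a mark. Let $\hat A_i\subset A_i$ consist of the points $a_i(y)$ for all marks $y$. This takes $O(R^2/(w_ih))$ evaluations.

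**Property 1** *Let $x\in Q$ with $d_i(x)\ge w_i/4$, and let $a$ be any closest point of $A_i$ to $x$. Then some $b\in\hat A_i$ satisfies*
$$\|b-a\|\le2h,\qquad\|x-b\|^2\le d_i(x)^2+\eta/2 .$$
*In particular, $\operatorname{dist}(x,\hat A_i)\le d_i(x)+\eta$ if $d_i(x)\ge\frac14$.*

**Proof:** The middle third of $[a,x]$ has length at least $w_i/12$. It therefore meets a ruling line at a point $z=(1-t)a+tx$ with $\frac13\le t\le\frac23$. Take a mark $y$ within $h/3$ of $z$, and put $b=a_i(y)$ and $s=\|a-b\|$.

The function $\varphi(p)=\|p-b\|^2-\|p-a\|^2$ is affine, its gradient has length $2s$, and $\varphi(y)\le0\le\varphi(x)$. Therefore
$$(1-t)s^2+t\varphi(x)=\varphi(z)\le\tfrac23hs .$$
This gives $s\le2h$ and $\varphi(x)\le h^2/(9t(1-t))\le\eta/2$. The last assertion follows from $\|x-b\|-d_i(x)\le\varphi(x)/(2d_i(x))$. □

Let $\hat W(x)=\sum_iw_i\operatorname{dist}(x,\hat A_i)$, so that $\hat W\ge W$. The samples detect every optimum outside the regions, however close to a boundary it may be.

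**Property 2** *If $x^*\in X^*$ lies in no region, then some $y\in Y$ satisfies $\|y-x^*\|\le3h$ and $\hat W(y)\le W^*+3\eta$.*

**Proof:** Let $a_i$ be a closest point of $A_i$ to $x^*$, and let $\nu_i=(x^*-a_i)/d_i(x^*)$. The function $\sum_i w_i\|x-a_i\|$ majorizes $W$ and equals $W^*$ at $x^*$. Hence $\sum_iw_i\nu_i=0$.

Let $A_r$ be a region nearest to $x^*$, so that $d_i(x^*)\ge\frac12$ for $i\ne r$. Put $x'=a_r+w_r\nu_r/2\in Q$. For $p\in A_r$ and $e=p-a_r$, inequality (3) gives

$$\begin{aligned}w_r\|x^*+e-p\|+\sum_{i\ne r}w_id_i(x^*+e)&\le W^*-w_r\langle\nu_r,e\rangle+\|e\|^2\\&=W^*+\|x'-p\|^2-\|x'-a_r\|^2.\end{aligned} \tag{4}$$

The left side is at least $W(x^*+e)\ge W^*$. Thus $a_r$ is a closest point of $A_r$ to $x'$, and $d_r(x')=w_r/2$.

By Property 1 at $x'$, we may choose $p\in\hat A_r$ so that $\|e\|\le2h$ and the right side of (4) is at most $W^*+\eta/2$. Then $x^*+e\in Q$, and $d_i(x^*+e)\ge\frac14$ for $i\neq r$. Applying Property 1 to these regions gives $\hat W(x^*+e)\le W^*+3\eta/2$. Any $y\in Y$ within $\eta$ of $x^*+e$ has the required properties. □

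An optimum in a region $A_r$ needs separate treatment. For each $y\in Y$ at distance at least $\frac12$ from all $\hat A_i$, $i\ne r$, let $b_i$ be a nearest point of $\hat A_i$ to $y$. Define

$$\Phi_y(x)=\sum_{i\ne r}w_i\Big(\|y-b_i\|+\Big\langle\frac{y-b_i}{\|y-b_i\|},x-y\Big\rangle\Big)+\|x-y\|^2,\qquad F_r=\min_y\Phi_y , \tag{5}$$

where the minimum is over these grid points. No further evaluations are needed to form $F_r$.

**Property 3** *On $A_r$ we have $W\le F_r\le W+4\eta$.*

**Proof:** The first inequality follows from (3). For the second, let $x\in A_r$ and take $y\in Y$ within $\eta$ of $x$. Since $d_i(x)\ge1$ for $i\ne r$, this $y$ occurs in (5). By Property 1,
$$\Phi_y(x)\le\sum_{i\ne r}w_i\operatorname{dist}(x,\hat A_i)+2\eta+\eta^2\le W(x)+4\eta .\qquad\square$$

Quarter $Q$ repeatedly into closed squares, always numbering the four quarters in the same way. Order the squares of each level lexicographically. The *cells* are the squares of one level, whose side $g\le h/3$ is specified below. Put
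$$H=\frac{\eta}{2g},\qquad J=\ln\frac R\eta ,$$
and note that $H\ge h\ge g$.

Fix $r$, a level $\theta$, and a cell $c$ with centre $o$. The function $f(x)=F_r(x)-\|x-o\|^2$ is the minimum of the affine functions $\Phi_y(x)-\|x-o\|^2$, which we call its *pieces*. Their gradients have length at most $1+2\sqrt2R\le4R$. We form a list $\Lambda(c)$ of affine majorants of $f$.

*Case 1: $f<\theta$ throughout $c$.* By the minimax theorem, some convex combination of the pieces is less than $\theta$ throughout $c$. It is the only member of $\Lambda(c)$.

*Case 2: $f\ge\theta$ somewhere on $c$.* Call a nonconstant piece $\ell$ *active* if $\ell(p_\ell)=f(p_\ell)=\theta$ for some $p_\ell\in c$. Write $\nabla\ell=-\sigma_\ell\nu_\ell$ with $\sigma_\ell>0$ and $\|\nu_\ell\|=1$. Take the active pieces $\ell'$ in order of nondecreasing $\sigma_{\ell'}$. Add $\ell'$ to the list unless some $\ell$ already listed has $\sigma_\ell\|\nu_\ell-\nu_{\ell'}\|\le H$. Distinct members of $\Lambda(c)$ then satisfy

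$$\min(\sigma_\ell,\sigma_{\ell'})\,\|\nu_\ell-\nu_{\ell'}\|>H. \tag{6}$$

**Property 4** *If $x\in c$ and $f(x)<\theta$, then $\ell(x)\le\theta+\eta$ for some $\ell\in\Lambda(c)$.*

**Proof:** Case 1 is immediate. In Case 2, move along a segment from a point of $c$ where $f\ge\theta$ to $x$, and consider the last point at which $f=\theta$. A piece $\ell'$ that agrees with $f$ just beyond this point is active, and $\ell'(x)<\theta$.

Some $\ell\in\Lambda(c)$, possibly $\ell'$ itself, has $\sigma_\ell\|\nu_\ell-\nu_{\ell'}\|\le H$. Since $\ell'(p_\ell)\ge f(p_\ell)=\theta>\ell'(x)$, we have $\langle\nu_{\ell'},x-p_\ell\rangle>0$. Hence
$$\ell(x)=\theta-\sigma_\ell\langle\nu_\ell,x-p_\ell\rangle\le\theta+\sigma_\ell\|\nu_\ell-\nu_{\ell'}\|\,\|x-p_\ell\|\le\theta+2gH=\theta+\eta.\qquad\square$$

The first algorithm looks for a point whose cost is not much above a threshold $\tau$. It stops as soon as it returns a point. The *empty disc* of $p$ is the open disc with centre $p$ and radius $d_r(p)$.

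**Algorithm 1** {Threshold search}

*Step 1:* Set $\theta=\tau+5\eta$.

*Step 2:* {Scan of region $r$} For $r=1,\dots,n$ in turn, take the cells $c$ in order and do the following.

- (a) Skip $c$ if $F_r>\theta$ throughout $c$. Also skip it if it lies in the empty disc of a point chosen earlier in part (b) of this scan.
- (b) Otherwise choose $p\in c$ with $F_r(p)\le\theta$ and evaluate $a_r(p)$. If $p\in A_r$, return $p$.
- (c) If $0<d_r(p)\le2g$, evaluate $b=a_r(o-\nabla\ell/4)$ for each $\ell\in\Lambda(c)$. Return $b$ if
$$F_r(b)+\|b-o\|^2\le\theta+2\eta. \tag{7}$$

*Step 3:* {Exterior scan} Take the cells $c$ in order. If some $y\in Y$ has $\operatorname{dist}(y,c)\le3h$ and $\hat W(y)\le\theta$, return $y$.

*Step 4:* Report failure. □

**Algorithm 2** {Descent sequence}

*Step 1:* Let $x^0$ be the best vertex of a square grid on $Q$ with mesh between $\frac12$ and 1. Set $q=1$.

*Step 2:* Set $\eta=4^{-q-2}$ and form the samples and the functions $F_r$. Let $g$ be the largest number $R2^{-m}$ not exceeding $h/(3\sqrt J)$.

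*Step 3:* Run Algorithm 1 with $\tau=W(x^{q-1})-j\eta$ for $j=64,63,\dots,0$, until a point $\tilde x$ is returned.

*Step 4:* Run Algorithm 1 with $\tau=W(\tilde x)$, and call the result $z^q$.

*Step 5:* Put $x^q=z^q$ if $W(z^q)<W(x^{q-1})$, and $x^q=x^{q-1}$ otherwise. Increase $q$ by one and go to step 2. □

Step 3 already gives a nearly optimal point. Step 4 repeats the search with a threshold known to be at least $W^*$. This prevents the sequence from oscillating between different optima.

## 3 Convergence Properties

**Property 5** *Any point returned by Algorithm 1 has cost at most $\tau+7\eta$. Suppose that $\tau\ge W^*$, and that a cell $c$ contains $x^*\in X^*$. If $x^*\in A_r$, a point is returned no later than at cell $c$ of scan $r$. If $x^*$ lies in no region, a point is returned no later than at cell $c$ of the exterior scan.*

**Proof:** The cost bound follows from Property 3 and $W\le\hat W$. The assertion about the exterior scan follows from Property 2.

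Let $x^*\in A_r$, and suppose that scan $r$ reaches $c$. We have $f(x^*)\le F_r(x^*)\le W^*+4\eta<\theta$, and $x^*$ lies in no empty disc. So $c$ is not skipped. If (b) does not return, then (c) is carried out, because $d_r(p)\le\|p-x^*\|\le2g$.

By Property 4, choose $\ell\in\Lambda(c)$ with $\ell(x^*)\le\theta+\eta$. The function $\ell(x)+2\|x-o\|^2$ differs by a constant from $2\|x-(o-\nabla\ell/4)\|^2$. The corresponding point $b$ therefore minimizes it over all of $A_r$. Thus
$$F_r(b)+\|b-o\|^2\le\ell(b)+2\|b-o\|^2\le\ell(x^*)+2\|x^*-o\|^2\le\theta+\eta+g^2 ,$$
and (7) holds. □

**Property 6** *(Descent property) Algorithm 2 is well defined, $W(x^q)$ is nonincreasing, and $W(x^q)-W^*\le4^{-q}$.*

**Proof:** The bound holds for $q=0$. Assume it for $q-1$, so that $W(x^{q-1})-W^*\le64\eta$. One of the thresholds in step 3 then lies in $[W^*,W^*+\eta]$. The thresholds are tried in increasing order, so Property 5 gives $W(\tilde x)\le W^*+8\eta$. By the same property, step 4 returns a point, and $W(z^q)\le W^*+15\eta<4^{-q}$. □

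**Property 7** *The sequence $x^q$ converges to a point of $X^*$.*

**Proof:** If some region meets $X^*$, let $r$ be the least such index and put $X=X^*\cap A_r$. Otherwise put $X=X^*$. Call scan $r$, or the exterior scan in the second case, the *decisive scan*.

An earlier scan can only return points of a region on which $\min W>W^*$. Since $W(z^q)\to W^*$, Property 5 shows that for large $q$ the point $z^q$ is returned by the decisive scan. It is returned at a cell $c_q$ no later than the first cell that meets $X$.

By compactness, $\operatorname{dist}(z^q,X)\to0$. Also $\operatorname{dist}(z^q,c_q)\le4h$. This is clear in steps 2(b) and 3 of Algorithm 1. In step 2(c), inequality (7) gives $\|b-o\|^2\le\theta+2\eta-W^*\le15\eta$. Hence $\operatorname{dist}(c_q,X)\to0$.

Let $Q_m$ be the first square of level $m$ that meets $X$. These squares are nested and shrink to a point $x^*\in X$. Fix $m$. For large $q$, the cell $c_q$ lies in $Q_m$ or in an earlier square of level $m$. The earlier squares are at positive distance from $X$, so eventually $c_q\subset Q_m$. It follows that $z^q\to x^*$.

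If step 5 accepts infinitely many $z^q$, then $x^q\to x^*$. Otherwise $x^q$ is eventually constant, and this constant is optimal by Property 6. □

We now count evaluations. The next property covers step 2(b) of Algorithm 1. It does not use the disjointness of the regions.

**Property 8** *Let $p_1,p_2,\dots$ be points outside $A_r$, chosen from distinct cells. Suppose that the cell of $p_k$ is not contained in the empty disc of any $p_j$ with $j<k$. Then there are $O(L_r/g)$ such points.*

**Proof:** Outside $A_r$ we have $d_r=\operatorname{dist}(\cdot,B_r)$. If $d_r(p_k)<4g$, the cell of $p_k$ lies within $6g$ of $B_r$. By (2) there are at most $6L_r/g$ such cells.

Now let $t=2^jg$ with $j\ge2$ and $t\le\sqrt2R$. Points with $t\le d_r(p_k)<2t$ are at mutual distance at least $t-2g\ge t/2$. The open discs of radius $t/4$ around them are disjoint and lie within $3t$ of $B_r$. So there are at most $16L_r/t$ of them. Summing over $j$ completes the proof. □

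A single list $\Lambda(c)$ may be long. The main estimate bounds the total length of the lists.

**Property 9** *The scan of region $r$ makes $O(L_r/g+JL_r/H)$ evaluations. It also makes $O(R^2/g^2)$ evaluations, whether or not $L_r$ is finite.*

**Proof:** By Property 8, part (b) is reached at $O(L_r/g)$ cells. There are only $R^2/g^2$ cells in all. It remains to bound the sum of $|\Lambda(c)|-3$ over the cells that reach part (c) and have $|\Lambda(c)|\ge4$. The centre $o$ of such a cell is within $3g$ of $B_r$.

*Sectors.* By (6), the directions $\nu_\ell$, $\ell\in\Lambda(c)$, are distinct. They cut the unit circle into $|\Lambda(c)|$ arcs, at most three of which are longer than $\pi/2$. Take an arc of length $\alpha\le\pi/2$ with ends $\nu_{\ell_1},\nu_{\ell_2}$, and put $\sigma=\min(\sigma_{\ell_1},\sigma_{\ell_2})$. Then $\sigma\alpha>H$ by (6). Assign to this arc the sector
$$Z=\{o+\zeta:\ \sigma/32\le\|\zeta\|\le\sigma/16,\ \ \zeta/\|\zeta\|\text{ is interior to the arc}\}.$$
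Sectors of the same cell are disjoint. We must bound the total number of sectors.

For $z=o+\zeta\in Z$ we have $H/64\le\|\zeta\|\le R/4$. Consequently $\operatorname{dist}(z,B_r)\le\|\zeta\|+3g\le R$ and $H+\operatorname{dist}(z,B_r)\le257\|\zeta\|$. In polar coordinates about $o$,

$$\int_Z\frac{dz}{H+\operatorname{dist}(z,B_r)}\ge\frac1{257}\cdot\frac{\alpha\sigma}{32}\ge\frac H{9000}. \tag{8}$$

*Overlap.* The closed set $E=\{x:F_r(x)\ge\theta\}$ does not depend on the cell. Let $z=o+\zeta\in Z$, and let $b$ be a closest point of $E$ to $z$. We claim that $\beta=\|b-o\|$ is at most $10g$.

Suppose not. Let $\ell$ be $\ell_1$ or $\ell_2$, and write $p=p_\ell$. From
$$\theta\le F_r(b)\le\ell(b)+\beta^2=\theta-\sigma_\ell\langle\nu_\ell,b-p\rangle+\beta^2$$
we obtain $\langle t\nu_\ell,b-p\rangle\le\beta^2/4$ for $0\le t\le\sigma/4$.

On the other hand $p\in E$, so $\|z-b\|\le\|z-p\|$. Equivalently, $\langle z-p,b-p\rangle\ge\frac12\|b-p\|^2$. Since $\|p-o\|\le g$ and $\|b-p\|\ge0.9\beta>9g$,
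$$\langle\zeta,b-p\rangle\ge\tfrac12\|b-p\|^2-g\|b-p\|\ge\tfrac7{18}\|b-p\|^2>\beta^2/4 .$$
Thus $\langle t\nu_\ell-\zeta,b-p\rangle<0$, and therefore

$$\langle t\nu_\ell-\zeta,\,b-o\rangle\le g\,\|t\nu_\ell-\zeta\|\qquad(0\le t\le\sigma/4,\ \ \ell=\ell_1,\ell_2). \tag{9}$$

The point $\zeta$ is interior to the triangle with vertices $0$, $\sigma\nu_{\ell_1}/4$ and $\sigma\nu_{\ell_2}/4$. Because $\|\zeta\|\le\sigma/16$, the side opposite to $0$ subtends at $\zeta$ an angle of at most $\alpha+2\arcsin\frac14<2\pi/3$. Hence some direction from $\zeta$ to one of the other two sides makes an angle of at most $\pi/3$ with $b-o$. For this direction (9) gives $\beta/2\le g$, a contradiction.

The claim confines $o$ to a disc of radius $10g$ determined by $z$. So each point $z$ lies in at most $21^2$ sectors.

*Counting.* By (8), the number of sectors is $O(I/H)$, where
$$I=\int_{\operatorname{dist}(z,B_r)\le R}\frac{dz}{H+\operatorname{dist}(z,B_r)}\le\int_0^\infty\frac{L_r\min(t,R)}{(H+t)^2}\,dt\le L_r\big(1+\ln(1+R/H)\big).$$
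This is $O(JL_r)$, which proves the first bound. The second follows from $I=O(R^2/H)$ and $H\ge g$. □

Since $gH=\eta/2$, the two terms in the first bound balance when $g$ is of order $h/\sqrt J$. This leads to the main result.

**Theorem 1** *Let $A_1,\dots,A_n$ be pairwise disjoint nonempty compact subsets of the plane, normalized as in Section 2. The sequence generated by Algorithm 2 has nonincreasing cost and converges to a globally optimal solution of (1).*

*If $L<\infty$, then for every $0<\varepsilon\le1$ it reaches $W(x^q)\le W^*+\varepsilon$ within*

$$O\left(L\sqrt{\frac{\ln(R/\varepsilon)}{\varepsilon}}+\frac{R^2}{\sqrt\varepsilon}\sum_{i=1}^n\frac1{w_i}\right) \tag{10}$$

*evaluations.*

**Proof:** The first assertion is Properties 6 and 7. Step 1 makes $O(nR^2)$ evaluations. Each later iteration forms the samples, computes $W$ twice, and runs Algorithm 1 at most 66 times. We have $g=\Theta(h/\sqrt J)$ and $H=\Theta(h\sqrt J)$. By Property 9, an iteration therefore makes $O\big((L\sqrt J+R^2\sum_iw_i^{-1})/h\big)$ evaluations. Since $h$ is halved at each iteration, summing up to the first $q$ with $4^{-q}\le\varepsilon$ gives (10). □

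Two small changes give the other upper bounds in the table.

**Property 10** *In Algorithm 2, let $g$ instead be the largest $R2^{-m}\le h/3$.*

*(a) For arbitrary disjoint compact regions, error $\varepsilon$ is reached within $O(nR^2/\varepsilon+R^2\varepsilon^{-1/2}\sum_iw_i^{-1})$ evaluations.*

*(b) Suppose that $L<\infty$ and $X^*\not\subset B$. In step 2(c) of Algorithm 1, test only $b=a_r(p)$. Then error $\varepsilon$ is reached within $O\big((L+R^2\sum_iw_i^{-1})\varepsilon^{-1/2}\big)$ evaluations.*

**Proof:** Properties 5 and 6 hold for any $g\le h/3$. Part (a) thus follows from the second bound in Property 9.

For (b), we check Property 5 for an optimum $x^*\notin B$, which is all that Property 6 needs. The exterior case is unchanged. If $x^*$ is interior to $A_r$, we use stationarity, as in Dym (2020). The point $x^*$ is a local minimizer of $\sum_{i\ne r}w_i\|x-a_i(x^*)\|$, so (3) gives $W(b)\le W^*+\|b-x^*\|^2$ for all $b\in A_r$. In a cell containing $x^*$, the point $b=a_r(p)$ is within $3g$ of both $x^*$ and $o$. Hence
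$$F_r(b)+\|b-o\|^2\le W^*+4\eta+18g^2\le\theta+2\eta .$$
The count now follows from Property 8. □

## 4 Lower Bounds

Fix all regions but one, and let $A$ be a compact set. Segments $P_1,\dots,P_M$ attached to $A$ are called *hidden spurs* if every segment joining points of two different spurs meets $A$. In *instance $k$*, the remaining region is $A\cup P_k$. A point $x$ *sees* $P_k$ if $\operatorname{dist}(x,P_k)<\operatorname{dist}(x,A)$.

**Property 11** *Suppose that, for each $k$, every point with error at most $\varepsilon$ in instance $k$ sees $P_k$. Let a randomized algorithm make at most $N$ evaluations and reach error $\varepsilon$ with probability at least $\frac12$ on each instance, however ties are broken. Then $N\ge M/2-1$.*

**Proof:** The open disc about $x$ of radius $\operatorname{dist}(x,A)$ is convex and misses $A$. So $x$ sees at most one spur. In instance $k$, answer an evaluation at a point that does not see $P_k$ exactly as for the region $A$.

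Fix the random choices and run the algorithm with the region $A$, for at most $N$ evaluations. Its evaluation points and its output see at most $N+1$ spurs in all. On each of the other instances the run is identical, and it fails. Averaging over the random choices gives $M/2\le N+1$. □

**Theorem 2** *There are absolute constants $\kappa,\varepsilon_0,L_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$. Consider a deterministic or randomized algorithm that reaches error $\varepsilon$ with probability at least $\frac12$ on every instance of one of the classes below, normalized as in Section 2 with $R=16$. Its worst-case number of evaluations is at least*

*(a) $\kappa\sqrt{\varepsilon^{-1}\ln\varepsilon^{-1}}$, for five connected regions with $L\le L_0$;*

*(b) $\kappa\,\varepsilon^{-1/2}$, for two connected regions with $L\le L_0$ and $X^*\not\subset B$;*

*(c) $\kappa\,\varepsilon^{-1}$, for five connected regions with no restriction on $L$.*

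**Proof:** Write $x=(u,v)$ and take $Q=[-8,8]^2$. Parts (a) and (c) share the following frame.

Given a finite nonempty set $T_1\subset[-5,-3]\times[-1,1]$, let $A_1$ be the part of $[-7,-3]\times[-1,1]$ covered by the cones $b+\{u\le-|v|\}$, $b\in T_1$. This is a connected polygonal region of perimeter at most 13. For $x\in[-1,1]^2$, the closest point of each cone is its apex, so $d_1(x)=\operatorname{dist}(x,T_1)$. Define $A_2$ from a set $T_2$ in the same way, with the coordinates exchanged. Let $A_3=[4,5]\times[-1,1]$ and $A_4=[-1,1]\times[4,5]$.

These four regions have weight $\frac18$ each. The region $A_5=A\cup P_k$ will lie in $[-1,1]^2$ and has weight $\frac12$. Put
$$G=d_1+d_2+d_3+d_4,\qquad\psi(s,v)=\sqrt{(4+v)^2+s^2}-(4+v).$$
Since $G$ has Lipschitz constant 4, we have $8W(x)=G(x)+4d_5(x)\ge G(a)$ for any closest point $a\in A_5$. Hence a point that does not see $P_k$ has error at least

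$$\tfrac18\big(\min_AG-\min_{P_k}G\big). \tag{11}$$

*Part (a).* Put
$$\delta=8\varepsilon,\quad\rho=\delta^{3/8},\quad K=\lfloor\tfrac19\log_2\delta^{-1}\rfloor,\quad D=8\sqrt{K\delta},\quad t_j=2^j\delta/\rho\quad(0\le j\le K).$$
As $\varepsilon\to0$, we have $\rho^3=o(\delta)$, $t_K^2=o(\delta)$ and $D=o(\rho)$. All estimates below are uniform in the indices. The *rows* are the heights $y_m=20m\rho\le\frac12$, $m=0,1,\dots$.

Let $T_2=\{(kD,-4):k=0,\dots,\lfloor\rho/D\rfloor\}$, and let $s(u)=\min_k|u-kD|$ over the same $k$. Then $d_2+d_4=8+\psi(s(u),v)$ on $[-1,1]^2$.

Let $e_j$ be the unit vector with positive first coordinate and second coordinate $2^{-j}\rho$. Let $T_1$ consist of the points
$$b_{mj}=(0,y_m)-(4+j\delta)e_j,\qquad0\le j\le K .$$
Each has first coordinate at most $-4+4\rho^2$, and second coordinate within $5\rho$ of $y_m$.

Consider $x=(u,y_m+t)$ with $|u|\le10\rho$ and $0\le t\le t_K$. The component of $x-b_{mj}$ along $e_j$ is $4+u+j\delta+2^{-j}\rho t+O(\rho^3)$. The perpendicular component is $O(t_K+\rho^2)$, and so changes the distance by only $o(\delta)$. Points of $T_1$ from other rows have vertical offset at least $14\rho$, and hence distance at least $4+u+15\rho^2$. They are not closest, because $K\delta=o(\rho^2)$. Therefore

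$$G(x)=16+\psi(s(u),y_m+t)+\chi(t)+o(\delta),\qquad\chi(t)=\min_{0\le j\le K}(j\delta+2^{-j}\rho t). \tag{12}$$

The function $\chi$ is increasing. Also $\chi(t_j)=(j+1)\delta$, because $2^i\ge i+1$ for every integer $i$. The function $\psi$ is increasing in $s\ge0$. With
$$s_{mj}=\sqrt{2(4+y_m)(K-j)\delta}<D/2,$$
we have $\psi(s_{mj},y_m+t)=(K-j)\delta+o(\delta)$.

Let $\gamma_m(s)$ equal $t_j$ at $s=s_{mj}$, be linear between these points, and equal $t_0$ for $s\ge s_{m0}$. Let $\Gamma_m$ be the graph of $v=y_m+\gamma_m(s(u))$ over $|u|\le10\rho$. The set $A$ is the union of these graphs and the segment $\{-10\rho\}\times[0,1]$. Each graph has length at most $20\rho+2t_K(\rho/D+1)\le21\rho$. So $A$ is a polygonal tree of length at most 2. With one spur added it can still be traversed by a curve of bounded length, and hence $L$ is bounded.

On the part of $\Gamma_m$ where $s_{m,j+1}\le s(u)\le s_{mj}$, we have $t\ge t_j$. There (12) gives $G\ge16+K\delta-o(\delta)$, and the same bound holds where $s(u)\ge s_{m0}$. On the vertical segment, $d_1+d_3\ge8-4\rho^2$ and $d_2+d_4\ge8+9\rho^2$. Thus
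$$\min_AG\ge16+K\delta-o(\delta).$$

For each row $m$, each $k$, and each $j\in\{10,20,\dots\}$ with $j\le K$, take the spur
$$\{kD+s_{mj}\}\times[\,y_m+t_{j-3},\ y_m+t_j\,].$$
It hangs below $\Gamma_m$. At its lower end, $G=16+(K-2)\delta+o(\delta)$. So (11) exceeds $\delta/8=\varepsilon$.

To see that the spurs are hidden, join points of two of them. In each case below, the joining segment has one point on or below $\Gamma_m$ and one point above it, and so meets $\Gamma_m$.

- The spurs belong to rows $m<m'$. Then the second spur lies above $\Gamma_m$.
- They belong to row $m$, with indices $k<k'$. At $u=kD+D/2$ the graph has height $y_m+t_0$, and the segment is higher.
- They have the same $m$ and $k$, and indices $j$ and $j'=j+i$ with $i\ge10$. The segment reaches $u=kD+s_{m,j+1}$ after the fraction
$$\frac{s_{mj}-s_{m,j+1}}{s_{mj}-s_{mj'}}=\frac{s_{mj}+s_{mj'}}{i\,(s_{mj}+s_{m,j+1})}\ge\frac1{2i}$$
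of its length. Its height above $y_m$ is then at least $t_{j'-3}/(2i)=2^{i-5}t_{j+1}/i>t_{j+1}$.

The number of spurs is of order $\rho^{-1}\cdot(\rho/D)\cdot K$, that is, of order $\sqrt{K/\delta}$. Property 11 now proves (a).

*Part (b).* Let $A$ be the unit disc and let the other region be the annulus $3\le\|x\|\le4$, with equal weights. Attach outward radial spurs of length $4\varepsilon$ to $A$, at angles at least $8\sqrt\varepsilon$ apart. There is room for order $\varepsilon^{-1/2}$ of them. They are hidden because $(1+4\varepsilon)\cos(4\sqrt\varepsilon)<1$.

In each instance $W^*=1-2\varepsilon$. This value is attained midway between the tip of the spur and the annulus, at a point outside $B$. A point that does not see the spur has $W\ge1$. Property 11 applies.

*Part (c).* Put $D=18\sqrt\varepsilon$. Let $T_1$ and $T_2$ consist of the points $(-4,kD)$ and $(kD,-4)$, respectively, with $k\in\mathbb Z$ and $|kD|\le1$. On $[-\frac12,\frac12]^2$,
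$$G=16+\psi(\operatorname{dist}(u,D\mathbb Z),v)+\psi(\operatorname{dist}(v,D\mathbb Z),u).$$
Take the squares of side $D$ that are centred on $D\mathbb Z^2$ and lie in $[-\frac12,\frac12]^2$. Let $A$ be the union of their boundaries. In each square take a spur from the boundary to the centre. These spurs are hidden, and their number is of order $1/\varepsilon$. We have $G=16$ at the centres and $G\ge16+D^2/40$ on $A$. So (11) exceeds $\varepsilon$, and Property 11 applies. □

## 5 Area Facility

Let the facility occupy a translate $x+S$ of a nonempty compact set $S$. As Brimberg and Wesolowsky (2001) observe, this is a point facility problem for the enlarged regions $A_i'=A_i-S$. If $(z,a)$ is a closest pair between $x+S$ and $A_i$, then $a+x-z$ is a closest point of $A_i'$ to $x$.

When the $A_i'$ are disjoint, Theorem 1 applies to them, with no convexity assumption on $S$ or the $A_i$. The enlarged regions may overlap, however, and the worst-case order is then different. We drop the primes.

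**Theorem 3** *Keep the assumptions of Section 2, except that the regions may overlap or be arbitrarily close. If $L<\infty$ and $0<\varepsilon\le1$, a point with error at most $\varepsilon$ can be found with $O(nL/\varepsilon)$ evaluations. For two connected regions with bounded $L$, order $1/\varepsilon$ is necessary in the sense of Theorem 2.*

**Proof:** Use cells of side $g\in(\varepsilon/8,\varepsilon/4]$, and a finite grid $Y$ that comes within $\varepsilon/2$ of every point of $Q$. A cell is *live for $i$* if it is not contained in the empty disc of a point already evaluated for $A_i$. The union $U_i$ of these cells contains $A_i$.

Repeat the following round. Choose $y\in Y$ to minimize $\sum_iw_i\operatorname{dist}(y,U_i)$. This minimum is at most $W^*+\varepsilon/2$. For each $i$, take a live cell nearest to $y$, and evaluate $a_i$ at its centre unless this was done before. Stop if all $n$ cells are still live.

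At termination each of these centres is within $g$ of its region. So $d_i(y)\le\operatorname{dist}(y,U_i)+2g$, and $W(y)\le W^*+\varepsilon$. Every round but the last evaluates a new centre lying outside its region. By Property 8 there are $O(L/g)$ rounds, each with at most $n$ evaluations.

For the lower bound, put $t=3\varepsilon$ and use equal weights. Let $A$ be $[0,1]\times\{0\}$ together with the teeth $\{2kt\}\times[0,2t]$. Let the other region be $[0,1]\times\{3t\}$ together with the teeth $\{(2k+1)t\}\times[t,3t]$. Here $k$ runs over the integers for which the first coordinate lies in $[0,1]$. These two combs have bounded length and are at distance $t$.

The spurs $\{(2k+1)t\}\times[0,t]$ are hidden, and each makes $W^*=0$. A point that does not see the spur has $W\ge t/2>\varepsilon$. Property 11 completes the proof. □

## 6 Conclusions

For disjoint compact regions in the plane, given an enclosing square and a lower bound on the gaps, closest points suffice to build a descent sequence that converges to a global optimum. Neither convexity nor a restriction on the limit is needed. For bounded boundary size and a fixed set of weights, the procedure uses $O\big(\sqrt{\varepsilon^{-1}\log\varepsilon^{-1}}\big)$ evaluations. This order is optimal in the worst case, and the logarithm is due entirely to optima on a boundary.

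Between evaluations, the procedure works with a grid of order $(R/\varepsilon)^2$ points. Reducing this arithmetic, and finding the sharp order in higher dimensions, are left open.

## References

N.T. An, N.M. Nam and N.D. Yen, "A D.C. algorithm via convex analysis approach for solving a location problem involving sets", arXiv:1404.5113 (2014).

J. Brimberg and G.O. Wesolowsky, "Minisum location with closest Euclidean distances", *Les Cahiers du GERAD* G-2001-04 (2001).

E.M. Bronshtein and L.D. Ivanov, "The approximation of convex sets by polyhedra", *Siberian Mathematical Journal* 16 (1975) 852–853.

E.C. Chi and K. Lange, "A look at the generalized Heron problem through the lens of majorization-minimization", *American Mathematical Monthly* 121 (2014) 95–108.

Z. Drezner and A. Suzuki, "The big triangle small triangle method for the solution of nonconvex facility location problems", *Operations Research* 52 (2004) 128–135.

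R.M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries", *Journal of Approximation Theory* 10 (1974) 227–236.

N. Dym, "Quasi branch and bound for smooth global optimization", arXiv:2005.13728 (2020).

P. Hansen, D. Peeters, D. Richard and J.-F. Thisse, "The minisum and minimax location problems revisited", *Operations Research* 33 (1985) 1251–1265.

B.S. Mordukhovich and N.M. Nam, "Applications of variational analysis to a generalized Fermat-Torricelli problem", *Journal of Optimization Theory and Applications* 148 (2011) 431–454.

N.M. Nam, N.T. An, R.B. Rector and J. Sun, "Nonsmooth algorithms and Nesterov's smoothing technique for generalized Fermat-Torricelli problems", *SIAM Journal on Optimization* 24 (2014) 1815–1839.

A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, (Wiley, New York, 1983).

A. Schöbel and D. Scholz, "The theoretical and empirical rate of convergence for geometric branch-and-bound methods", *Journal of Global Optimization* 48 (2010) 473–495.

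E. Weiszfeld, "Sur le point pour lequel la somme des distances de n points donnés est minimum", *Tôhoku Mathematical Journal* 43 (1937) 355–386.

A.C. Yao, "Probabilistic computations: toward a unified measure of complexity", *Proceedings of the 18th Annual Symposium on Foundations of Computer Science* (1977) 222–227.
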